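# Time-Critical Influence Minimization: A Short Proof for a Corrected CBFM

Claude

*Autonomous unpublished manuscript*

Time-critical influence minimization (TCIM) asks for $k$ nodes whose removal most reduces the time-weighted spread of a seed set before a deadline. The main theorem of Wang et al. (2025) states that their algorithm CBFM achieves a $\tau(1-1/e-\epsilon)$-approximation with probability at least $1-3\delta$. We give a short, self-contained proof of this guarantee for a corrected algorithm, with the same $\tau$ and the same probability, on arbitrary graphs. A correction is unavoidable, since the printed algorithm violates the guarantee even on trees. The corrected algorithm keeps CBFM's bounding functions, scores and greedy selection. It uses an unbiased sampler, stops at a coverage threshold, and compares its two candidates by their sampled reductions. Its whole error analysis is one lemma: of two running sums, the one with the markedly smaller mean rarely leads once it has reached the threshold. A supplementary argument gives the same guarantee for CBFM's own two-pool stopping rule, corrected in two places. We do not re-prove the running-time bound of CBFM.

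CCS Concepts: • **Theory of computation → Approximation algorithms analysis**.

Additional Key Words and Phrases: Influence Minimization; Sandwich Approximation; Sequential Sampling

## 1 Introduction

Harmful content in a social network can be contained by removing a few well-chosen users. Wang et al. [15] study this task when messages travel with delays, only exposure before a deadline counts, and earlier exposure counts more. The objective of the resulting TCIM problem is not submodular. Their algorithm CBFM therefore optimizes a submodular lower bound and a submodular upper bound on random samples, and then chooses between the two solutions. Their main result [15, Theorem 6.7], restated in Eq. (1) below, is a data-dependent approximation guarantee for this choice.

**Challenges and our solution.** A proof of this guarantee faces two obstacles.

- *Challenge 1:* The errors must be relative to unknown optima, and the sample size depends on the samples. The argument in [15] uses two martingale tail bounds, a lower bound on the optimum, a worst-case sample size, confidence limits from a second sample pool, and a separate estimator for the final choice.
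- *Challenge 2:* The statement is false for the algorithm as printed. Its sampler, stopping test and final comparison each need repair (Section 3.3).

To address Challenge 1, we observe that the guarantee needs no estimate of any quantity. It needs only three comparisons between means. We treat each comparison as a *race* between two running sums on the same samples. The chance of a wrong winner is bounded in terms of the ratio of the means and the position of the finish line. Neither the scale of the means nor the number of samples enters, so this one bound replaces all five ingredients above.

To address Challenge 2, we give two corrected algorithms. Algorithm 1 has the shortest proof. Algorithm 2 stays close to the printed pseudocode and keeps its confidence limits and sample cap.

**Contributions.** Our results are as follows.

- We prove Eq. (1) for Algorithm 1 from a single elementary race lemma, and bound its expected sample size (Theorem 6.2).
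- We prove Eq. (1) for Algorithm 2, using in addition the textbook Chernoff bounds (Theorem 7.1).
- We show that the printed sampler and the printed stopping test each invalidate Eq. (1) (Examples 3.1 and 3.2).

No lemma of [15] and no guarantee of an influence maximization algorithm is assumed.

**Roadmap.** Section 2 discusses earlier work, and Section 3 states the guarantee. Section 4 reduces it to three comparisons, and Section 5 describes the samples. Section 6 completes the proof, Section 7 treats the two-pool rule, and Section 8 concludes.

## 2 Related Work

Sampling a possible world together with a target node goes back to Borgs et al. [1]. IMM [11] and OPIM-C [10] choose the number of samples adaptively, and CBFM follows OPIM-C. W. Chen [3] explains why fixed-length tail bounds cannot be applied at a random sample size. We adopt his view of the pools as prefixes of a sequence drawn in advance. Zhang [16] combines a uniform Chernoff bound with a separate phase that determines the sample size.

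The sandwich strategy is due to Lu et al. [6]. It was applied to node blocking in [14], and the bounding functions used here are those of [15]. Two recent papers on blocking without temporal factors are closest to ours. X. Chen [4] estimates the objective and both bounds from one kind of sample and applies OPIM-C directly. He also observes that the final comparison in [14, 15] does not support the claimed ratio, and proves a guarantee on the remaining spread instead. J. Chen and J. Wang [2] order the three functions on each sample, as our Lemma 4.1 does, and certify solutions by confidence bounds on fresh samples. We retain the temporal model and the original ratio for the reduction.

Stopping when a sum reaches a threshold is the method of Dagum et al. [5] for a single mean, and of BCT [9] for greedy coverage. Our race lemma uses the classical product argument of Ville [12] and Wald [13]. These tools are not new. Our contribution is to apply them directly to pairs of competing sets, so that one inequality handles both bounds, the stopping time and the final choice.

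## 3 Preliminaries

Sections 3.1 and 3.2 recall the setting of [15]. Section 3.3 explains why the algorithm must change, and is not used in the proofs.

### 3.1 Diffusion Model and Metric

Let $G=(V,E)$ be a directed graph with $n$ nodes, $S$ a seed set and $T$ a positive integer deadline. A *possible world* $w$ keeps each edge with its propagation probability and gives each kept edge a random non-negative integer delay. For $B\subseteq V\setminus S$, let $t_w^v(B)$ be the least total delay of a path in $w$ from $S$ to $v$ that avoids $B$. It is $\infty$ if there is no such path, in particular if $v\in B$. Write $t_w^v=t_w^v(\emptyset)$.

A node reached at time $t$ has weight $U(T-t)$. The function $U$ is non-decreasing, positive on positive arguments and zero otherwise. Put
$$A_w=\{v\notin S: t_w^v<T\},\qquad I=\mathbb E|A_w|,\qquad M=U(T-1).$$
If zero delays can occur, take $M=U(T)$ instead. In either case $M$ bounds the weight of every non-seed node. We assume $I>0$, as otherwise blocking has no effect.

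For $v\in A_w$, let $P_w(v)$ be the node set of a shortest path from $S$ to $v$, chosen by a fixed rule. The TR tree of [15] is one such rule.

### 3.2 Problem Definition

Blocking $B$ lowers the weight of $v$ by $g_{w,v}(B)=U(T-t_w^v)-U(T-t_w^v(B))$. The objective and the two bounding functions of [15] are
$$\mathbb D(B)=\mathbb E\sum_{v\in A_w}g_{w,v}(B),\qquad \mathbb D_L(B)=\mathbb E\sum_{v\in A_w}\max_{b\in B}g_{w,v}(\{b\}),$$
$$\mathbb D_U(B)=\mathbb E\sum_{v\in A_w}U(T-t_w^v)\,\mathbf 1[B\cap P_w(v)\ne\emptyset].$$
An empty maximum is $0$. Given $1\le k\le n-|S|$, let $B^o,B_L^o,B_U^o$ be size-$k$ maximizers of $\mathbb D,\mathbb D_L,\mathbb D_U$. Throughout,
$$c=1-1/e,\qquad \rho=c-\epsilon,\qquad N=\binom{n-|S|}{k}.$$

**The guarantee.** The algorithm computes candidates $B_L,B_U$ and returns one of them, $B^*$. The claim of [15, Theorem 6.7] is
$$\Pr\big[\mathbb D(B^*)\ge\tau\rho\,\mathbb D(B^o)\big]\ge1-3\delta,\qquad \tau=\max\left\{\frac{\mathbb D_L(B_L^o)}{\mathbb D(B^o)},\frac{\mathbb D(B_U)}{\mathbb D_U(B_U)}\right\}\frac{1-\epsilon}{1+\epsilon},\tag{1}$$
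where we read $0/0$ as $0$. We take $0<\epsilon<c$ and $0<\delta<1$. Larger values make (1) vacuous, and CBFM is undefined if either parameter is zero.

### 3.3 Why the Printed Algorithm Must Change

We refer to the published text of [15]. We have not consulted its separate full version.

**The sampler.** The WS sampler [15, Section 5.2] draws $w$ and then a uniform source node in $A_w$. This gives large cascades too little weight, so the unbiasedness claim [15, Lemma 5.8] fails, and (1) fails with it.

Both examples below are trees with one seed $s$, unit delays, $U(x)=x$ for $x>0$, and $\epsilon=\delta=0.1$. On a tree $\mathbb D_L=\mathbb D=\mathbb D_U$, so (1) promises a ratio above $0.43$ with probability at least $0.7$.

*Example 3.1.* Let $s\to a$ have probability $1$ and $s\to b$ have probability $q=0.01$. Join $b$ to $998$ leaves with probability $1$. Take $T=3$ and $k=1$, so that $\mathbb D(\{a\})=2$ and $\mathbb D(\{b\})=10$.

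When $s\to b$ is absent, a WS sample gives $a$ the largest possible score and gives the other nodes nothing. Greedy thus picks $a$ whenever such samples form a strict majority. By the gambler's ruin formula, some non-empty prefix of a pool lacks this majority with probability $q+(1-q)\frac{q}{1-q}=0.02$. Hence $B_L=B_U=\{a\}$ with probability at least $0.96$, whatever the stopping rule, and the ratio is $0.2$.

**The stopping test.** The ratio tested in [15, Eqs. (6)–(7)] depends only on a confidence parameter $\alpha$ and the candidate's normalized coverage $z$ on the second pool. It tends to $c$ as $z/\alpha\to\infty$, however poor the candidate is.

*Example 3.2.* Use the unbiased sampler of Section 5.1. Let $s$ have $k$ *sure* neighbors with probability $1$ and $10k^2$ other neighbors with probability $0.1$. Take $T=2$ and let $k\to\infty$. Each sample scores only its source, which is sure with probability $1/(k+1)$.

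The printed parameters give $\Theta(k\ln k)$ samples in the first round and $\alpha=O(\ln\ln k)$. Every size-$k$ set has expected coverage $\Omega(\ln k)$ on the independent second pool, so the test passes at once with probability $1-o(1)$. In expectation, the first pool has $O(\ln k)$ samples with sure sources and $O(\ln^2k)$ pairs with equal sources. With probability $1-o(1)$ it therefore has more than $k$ distinct sources, of which $o(k)$ are sure. Greedy picks only sampled sources, so the ratio is $0.1+o(1)$.

**The final comparison.** CBFM compares relative-error estimates of the *remaining* spread. As X. Chen [4] points out, these give no relative control of $\mathbb D$. We compare sampled reductions instead.

## 4 Framework Overview

This section is deterministic. Section 4.1 orders the three functions at a single node, and Section 4.2 lists the comparisons that imply (1).

### 4.1 Lower and Upper Bounds

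For a pair $(w,v)$ with $v\in A_w$, define
$$X(B)=\frac{g_{w,v}(B)}M,\qquad \underline X(B)=\max_{b\in B}X(\{b\}),\qquad \overline X(B)=\frac{U(T-t_w^v)}M\max_{b\in B}\mathbf 1[b\in P_w(v)].$$
Both $\underline X$ and $\overline X$ have the form $\max_{b\in B}d(b)$. Their scores $d$ are those of the GRS and TRS sets of [15], divided by $M$.

**Lemma 4.1.** *For every $B\subseteq V\setminus S$, we have $0\le\underline X(B)\le X(B)\le\overline X(B)\le1$. Hence $\mathbb D_L\le\mathbb D\le\mathbb D_U$.*

*Proof.* Blocking more nodes cannot make $v$ active earlier, which gives the first two inequalities. If $B$ misses $P_w(v)$, that path survives and $X(B)=0$. Otherwise $\overline X(B)$ is the whole normalized weight of $v$, which lies between $X(B)$ and $1$. Sum over $v\in A_w$ and take expectations. □

### 4.2 Three Comparisons

The next lemma is the sandwich argument of [6].

**Lemma 4.2.** *We have $\mathbb D(B^*)\ge\tau\rho\,\mathbb D(B^o)$ whenever the following hold:*

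- (a) $\mathbb D_L(B_L)\ge\rho\,\mathbb D_L(B_L^o)$;
- (b) $\mathbb D_U(B_U)\ge\rho\,\mathbb D_U(B_U^o)$;
- (c) $\mathbb D(B^*)\ge\frac{1-\epsilon}{1+\epsilon}\max\{\mathbb D(B_L),\mathbb D(B_U)\}$.

*Proof.* By Lemma 4.1 and (a), $\mathbb D(B_L)\ge\rho\,\mathbb D_L(B_L^o)$. By (b) and Lemma 4.1, $\mathbb D_U(B_U)\ge\rho\,\mathbb D_U(B^o)\ge\rho\,\mathbb D(B^o)$, so $\mathbb D(B_U)\ge\frac{\mathbb D(B_U)}{\mathbb D_U(B_U)}\rho\,\mathbb D(B^o)$. Substitute both bounds into (c). □

## 5 Bounding Functions on Samples

Section 5.1 gives one sample distribution for all three functions. Section 5.2 optimizes the two bounds on a pool of samples.

### 5.1 Unbiased Samples

Draw a world $w$ and an independent uniform node $v\in V$, and redraw both until $v\in A_w$. The resulting pair is a *sample*. Equivalently, run WS and accept its output with probability $|A_w|/n$.

A draw succeeds with probability $I/n$, so a function $f$ of a sample has mean $\frac1I\,\mathbb E\sum_{v\in A_w}f(w,v)$. In particular,
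$$\mathbb E\underline X(B)=\frac{\mathbb D_L(B)}{IM},\qquad \mathbb EX(B)=\frac{\mathbb D(B)}{IM},\qquad \mathbb E\overline X(B)=\frac{\mathbb D_U(B)}{IM}.\tag{2}$$
For a pool of samples, the *coverages* $\underline\Lambda,\Lambda,\overline\Lambda$ are the sums of $\underline X,X,\overline X$ over the pool.

### 5.2 Blocker Selection

For $F\in\{\underline\Lambda,\overline\Lambda\}$, the procedure $\mathrm{Greedy}(F)$ starts from $\emptyset$ and adds, $k$ times, a new non-seed node that increases $F$ the most. We include the classical argument of [8].

**Lemma 5.1.** *The set $B=\mathrm{Greedy}(F)$ satisfies $F(B)\ge cF(C)$ for every size-$k$ set $C\subseteq V\setminus S$.*

*Proof.* On a sample where the current set has value $x$, adding $u$ gains $(d(u)-x)^+$. Also $\max_{u\in C}d(u)-x\le\sum_{u\in C}(d(u)-x)^+$. Summing over the pool shows that each step closes at least a $1/k$ fraction of the gap to $F(C)$. The final gap is at most $(1-1/k)^kF(C)\le F(C)/e$. □

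The routine BS of [15] implements this procedure. Its update after a gain $y\ge0$ on a sample is the identity $(d(u)-x-y)^+=((d(u)-x)^+-y)^+$.

## 6 CBFM with a Threshold

Section 6.1 proves the race lemma. Sections 6.2 and 6.3 present and analyze the algorithm, and Section 6.4 compares the proof with earlier ones.

### 6.1 The Race Lemma

Fix $h>0$. Let $(Y_i,Z_i)_{i\ge1}$ be independent copies of a random pair $(Y,Z)\in[0,1]^2$, whose two coordinates may be dependent. Say that $Y$ *beats* $Z$ if
$$\sum_{i\le\theta}Y_i\ \ge\ \max\Big\{h,\ \sum_{i\le\theta}Z_i\Big\}\quad\text{for some }\theta.$$

**Lemma 6.1.** *If $0<\eta<1$ and $\mathbb EY\le\frac{1-\eta}{1+\eta}\,\mathbb EZ$, then $Y$ beats $Z$ with probability at most $e^{-\eta^2h}$.*

*Proof.* Put $W_i=(1-\eta)^{-Y_i}(1+\eta)^{-Z_i}$. By convexity, $b^x\le1+(b-1)x$ for $b>0$ and $x\in[0,1]$. Hence
$$W_i\le\Big(1+\frac{\eta Y_i}{1-\eta}\Big)\Big(1-\frac{\eta Z_i}{1+\eta}\Big)\le1+\frac{\eta Y_i}{1-\eta}-\frac{\eta Z_i}{1+\eta},$$
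and so $\mathbb EW_i\le1$. If $Y$ beats $Z$ at time $\theta$, then
$$W_1\cdots W_\theta\ge(1-\eta^2)^{-\sum_{i\le\theta}Y_i}\ge e^{\eta^2h}.$$

It remains to check Ville's inequality, $\Pr[\max_{0\le\theta\le j}W_1\cdots W_\theta\ge K]\le1/K$ for all $K>0$, and let $j\to\infty$. The inequality is trivial if $K\le1$ or $j=0$. Otherwise, conditioning on $W_1$ and using induction on $j$ with threshold $K/W_1$ bounds the probability by $\mathbb E[W_1/K]\le1/K$. □

### 6.2 The Algorithm

The algorithm doubles one pool until both candidates reach the finish line.

> **Algorithm 1: CBFM with a threshold**
>
> 1. Set $h\leftarrow2\epsilon^{-2}\ln(N/\delta)$, and start with a pool of one sample from Section 5.1.
> 2. Set $B_L\leftarrow\mathrm{Greedy}(\underline\Lambda)$ and $B_U\leftarrow\mathrm{Greedy}(\overline\Lambda)$.
> 3. If $\underline\Lambda(B_L)<h$ or $\overline\Lambda(B_U)<h$, double the pool with new samples and go to Line 2.
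> 4. Return the set $B^*\in\{B_L,B_U\}$ with the larger $\Lambda$.

Line 4 takes one shortest-path computation per candidate in each sampled world.

### 6.3 Analysis

**Theorem 6.2.** *For every instance and all $\epsilon,\delta$ as in Section 3, Algorithm 1 satisfies (1). Its expected number of samples is at most $2(h/c+1)\,IM/\mathbb D_L(B_L^o)$.*

*Proof.* View the pools as prefixes of one infinite sequence of independent samples. Whether one function beats another is an event about this sequence, and does not depend on when the algorithm stops.

*Termination.* Since $I>0$, we have $\mathbb D_L(B_L^o)>0$. Let $\nu$ be the first prefix length at which $\underline\Lambda(B_L^o)\ge h/c$. From then on, Lemmas 4.1 and 5.1 make both coverages in Line 3 at least $h$, so at most $2\nu$ samples are used. At time $\nu$ the sum is at most $h/c+1$. Wald's identity [13] says that its expectation is $\mathbb E\nu\cdot\mathbb E\underline X(B_L^o)$, and (2) gives the sample bound.

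*Comparisons (a) and (b).* At termination, $\underline\Lambda(B_L)\ge\max\{h,c\underline\Lambda(B_L^o)\}$. So if (a) fails, then $\underline X(B)$ beats $c\underline X(B_L^o)$ for some size-$k$ set $B$ with $\mathbb D_L(B)<\rho\,\mathbb D_L(B_L^o)$. Fix such a $B$ and put $\eta=\epsilon/(2c)$. By (2), the ratio of the two means is below $\rho/c=1-2\eta\le\frac{1-\eta}{1+\eta}$. Since $2c^2<1$, we have $\eta^2h\ge\ln(N/\delta)$. Lemma 6.1 and a union bound over $B$ show that (a) fails with probability at most $\delta$. The same argument with $\overline X$ and $B_U^o$ applies to (b).

*Comparison (c).* At termination, $\Lambda(B^*)\ge\Lambda(B_L)\ge\underline\Lambda(B_L)\ge h$. So if (c) fails, then $X(B)$ beats $X(B')$ for some size-$k$ sets with $\mathbb D(B)<\frac{1-\epsilon}{1+\epsilon}\mathbb D(B')$. By Lemma 6.1 with $\eta=\epsilon$, this has probability at most $N^2e^{-\epsilon^2h}=\delta^2$.

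All three comparisons thus hold with probability at least $1-2\delta-\delta^2\ge1-3\delta$, and Lemma 4.2 gives (1). □

### 6.4 Comparison with Earlier Proofs

Lemma 6.1 takes the place of the tail bounds, the sample-cap analysis and the confidence limits in [15, Lemmas 6.4–6.6], and of the external estimator used for the final choice. An appeal to OPIM-C, as in [4], contains the first three of these steps. Our proof also needs no precomputed lower bound on the optimum, no second pool and no union bound over rounds. Since greedy runs only on samples, the submodularity of $\mathbb D_L$ and $\mathbb D_U$ need not be proved separately.

These are savings in the proof, and we do not claim a faster algorithm. An unbiased sample takes $n/I$ draws in expectation, and we do not establish the time bound of [15, Theorem 6.8].

## 7 Extension to the Two-Pool Rule

A second pool can allow earlier stopping on easy inputs. This section, which Theorem 6.2 does not need, shows that CBFM's own rule can be kept once it is corrected.

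**Revisiting the rule.** Let $Q$ consist of the $k$ non-seed out-neighbors of $S$ most likely to lie in $A_w$, or all of them if there are fewer. With $a=\ln(6/\delta)$ and $\alpha=\ln(3i_{\max}/\delta)$, the parameters of [15] are
$$OPT_L=U(1)\sum_{v\in Q}\Pr[v\in A_w],\qquad \theta_{\max}=\frac{2nM\big(c\sqrt a+\sqrt{c(\ln N+a)}\big)^2}{\epsilon^2\,OPT_L},$$
$$\mathrm{lo}(z)=\Big(\sqrt{z+\tfrac{2\alpha}9}-\sqrt{\tfrac\alpha2}\Big)^2-\tfrac{\alpha}{18},\qquad \mathrm{up}(z)=\Big(\sqrt{z+\tfrac\alpha2}+\sqrt{\tfrac\alpha2}\Big)^2.$$
A non-empty $A_w$ contains an out-neighbor of $S$, and blocking a node of $A_w$ removes its own weight, which is at least $U(1)$. Therefore
$$0<OPT_L\le\mathbb D_L(B_L^o)\le\mathbb D_U(B_U^o).\tag{3}$$

> **Algorithm 2: CBFM with two pools**
>
> 1. Set $\theta_1\leftarrow\lceil\theta_{\max}\epsilon^2OPT_L/(nM)\rceil$ and $i_{\max}\leftarrow1+\lceil\log_2(\theta_{\max}/\theta_1)\rceil$.
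> 2. In round $i=1,\dots,i_{\max}$, extend two independent pools to $2^{i-1}\theta_1$ samples each. Compute $B_L$ and $B_U$ by Greedy on the first pool.
> 3. Leave the loop early if both candidates $B$ satisfy $\mathrm{lo}(F'(B))\ge\rho\cdot\mathrm{up}(F(B)/c)$. Here $F$ and $F'$ are the coverages of the candidate's bound on the first and second pool.
> 4. After the loop, build a fresh pool one sample at a time until $\Lambda(B_L)$ or $\Lambda(B_U)$ reaches $\epsilon^{-2}\ln(1/\delta)$. Return the candidate with the larger $\Lambda$.

This is Algorithm 5 of [15] with the sampler of Section 5.1, a new final comparison, and two corrections to the stopping rule. First, $\mathrm{up}$ is evaluated on the first pool, as in OPIM-C. Second, there is one more round, because the printed loop guarantees only $\theta_{\max}/2$ samples where its analysis assumes $\theta_{\max}$.

**Analysis.** We use the Chernoff bounds [7, Theorem 2.3]. For a sum $Z$ of independent $[0,1]$-valued variables and $\lambda,\mu>0$,
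$$\Pr[Z\le\mu-\lambda]\le e^{-\lambda^2/(2\mu)}\quad\text{if }\mathbb EZ=\mu,\tag{4}$$
$$\Pr[Z\ge\mu+\lambda]\le e^{-\lambda^2/(2\mu+2\lambda/3)}\quad\text{if }\mathbb EZ\le\mu.\tag{5}$$
The treatment of the two exits below condenses the arguments of [10, 11].

**Theorem 7.1.** *For every instance and all $\epsilon,\delta$ as in Section 3, Algorithm 2 satisfies (1), where a run that does not halt counts as a failure.*

*Proof.* Define every round on prefixes of two independent sample sequences, whether or not the algorithm reaches it. The prefix lengths are deterministic, so (4) and (5) apply.

Fix $\psi\in\{\mathbb D_L,\mathbb D_U\}$ with size-$k$ maximizer $C$, and call a set $B$ *bad* if $\psi(B)<\rho\psi(C)$. In a round with $\theta$ samples per pool, put $\mu=\mathbb EF(C)=\theta\psi(C)/(IM)$. A fixed bad set has expected coverage below $\rho\mu$.

*Early exit.* If the candidate $B$ passes the test, Lemma 5.1 gives $\mathrm{lo}(F'(B))\ge\rho\cdot\mathrm{up}(F(C))$. Hence $\mathrm{up}(F(C))\le\mu$ or $\mathrm{lo}(F'(B))\ge\rho\mu$. Solving for the coverages gives
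$$F(C)\le\mu-\sqrt{2\alpha\mu}\qquad\text{or}\qquad F'(B)\ge\rho\mu+\lambda,$$
where $\lambda=\alpha/3+\sqrt{\alpha^2/9+2\alpha\rho\mu}$ satisfies $\lambda^2=\alpha(2\rho\mu+2\lambda/3)$. The first event has probability at most $e^{-\alpha}$ by (4). Given any first pool for which $B$ is bad, the second has probability at most $e^{-\alpha}$ by (5). Over all rounds, a bad candidate passes with probability at most $2i_{\max}e^{-\alpha}=2\delta/3$.

*Last round.* Here $\theta\ge\theta_{\max}$, so (3) and $I\le n$ give
$$\epsilon\mu\ge c\sqrt{2a\mu}+\lambda',\qquad\text{where }\lambda'=\sqrt{2c\mu(\ln N+a)}.$$
By (4), $F(C)\ge\mu-\sqrt{2a\mu}$ except with probability $\delta/6$. In that case the candidate has coverage at least $cF(C)\ge\rho\mu+\lambda'$. Since $\lambda'\le\epsilon\mu$, we have $2\rho\mu+2\lambda'/3\le2c\mu$. By (5), each fixed bad set reaches this coverage with probability at most $\delta/(6N)$. The last candidate is therefore bad with probability at most $\delta/3$.

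Thus (a) and (b) each fail with probability at most $\delta$. If (a) holds, then $\mathbb D(B_L)>0$ and Line 4 halts almost surely. Given the two candidates, Lemma 6.1 with $\eta=\epsilon$ and $h=\epsilon^{-2}\ln(1/\delta)$ shows that Line 4 returns a set violating (c) with probability at most $\delta$. Lemma 4.2 gives (1). □

**Remark.** Both proofs also cover node-specific weight functions $U_v$, each satisfying the conditions of Section 3.1. Take the maximum over $v$ in the definition of $M$, and use $\min_vU_v(1)$ in $OPT_L$.

## 8 Conclusion

The guarantee claimed for CBFM fails for the printed pseudocode, but holds with the same ratio and probability once the sampler, stopping rule and final comparison are corrected. With a coverage threshold, it follows from a pointwise sandwich inequality, the greedy bound and three applications of one race lemma. Keeping the two-pool rule costs one further Chernoff argument.
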